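# COMPARING VOLUMES, NOT MOMENTS: A SHORT PROOF OF THE D-OPTIMAL BOUND FOR ZERO-SHOT REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A zero-shot agent must serve tasks that are revealed only after training. A recent theorem bounds its suboptimality, for most tasks, through the determinant of a second-moment matrix of policy embeddings. The existing proof quotes an integral identity for a negative moment of a quadratic form on the sphere and then applies Markov's inequality. We show that both steps can be dropped. The poorly covered tasks lie in an ellipsoid, and so do the segments joining them to the origin. Comparing the volumes of these two sets proves the theorem with the same hypotheses and constants.

## 1 INTRODUCTION

An agent trained before its reward is known needs behaviors that are useful for many different rewards. Successor features make this requirement geometric: each policy is summarized by a vector, and each task scores that vector by an inner product (Dayan, 1993; Barreto et al., 2017).

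Two recent works relate the spread of these vectors to random tasks. Bendib et al. (2026) express the average variance of returns across policies through the trace of a covariance matrix. Anonymous (2027, Theorem 1) bounds zero-shot suboptimality with high probability through a determinant. The proof of the latter result, the only one we know, rests on the identity

$$\int_{\mathbb S^{d-1}}(w^\top Aw)^{-d/2}\,d\sigma(w)=(\det A)^{-1/2},\qquad A\succ0, \tag{1}$$

where $\sigma$ is the uniform probability measure on the sphere. The identity is quoted there without proof and turned into a tail bound by Markov's inequality. This raises a question:

*Can the determinant bound be obtained without evaluating an integral over the sphere?*

Convex geometry offers two classical ways to pass from volume to spherical measure. One uses negative moments such as (1), as in Szarek's volume-ratio argument (see Ball, 1997, Lecture 4). The other encloses the cone over a spherical set in a body of known size. Ball (1997, Lemma 2.2) bounds spherical caps in this way, and Klartag & Vershynin (2007, Lemma 2.1) record a Gaussian version for symmetric convex bodies. We borrow this second device. The theorem belongs to Anonymous (2027), and the cone comparison is standard.

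This note makes two contributions. *First*, it uses the cone comparison to reduce the proof of the theorem to one set inclusion and one subtraction. *Second*, it shows that the resulting geometric estimate is itself implied by the theorem, so the proof establishes no more geometry than the statement requires.

Section 2 fixes the setting, and Section 3 states the results and compares the two arguments. The complete proof of the theorem is Appendix A.1.

## 2 SETUP AND PRELIMINARIES

We use the setting of Anonymous (2027): an MDP with a fixed initial distribution and discount factor $\gamma\in(0,1)$. Expectation along trajectories of a policy $\pi$ is written $\mathbb E_\pi$.

**Notation.** Let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^d$, $\mathbb S^{d-1}$ its boundary, and $\operatorname{vol}$ Lebesgue measure. Write $x_+:=\max\{x,0\}$.

### 2.1 LINEAR TASKS AND POLICY EMBEDDINGS

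A task is a unit vector $w$. Its reward is $w^\top\phi(s,a)$, where $\phi$ is a feature map into $\mathbb R^d$.

**Assumption 1** (Bounded features). *Every state-action pair satisfies $\|\phi(s,a)\|_2\le\Phi_{\max}$.*

Put $L:=\Phi_{\max}/(1-\gamma)$. The embedding of $\pi$ and its return on $w$ are

$$\mu_\pi:=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\Big],\qquad J(\pi;w):=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\,w^\top\phi(s_t,a_t)\Big]=w^\top\mu_\pi .$$

### 2.2 COVERAGE OF A POLICY FAMILY

The agent holds policies $\pi_z$ with embeddings $\mu_z$, and answers task $w$ with $\pi_{z(w)}$. The selection rule $w\mapsto z(w)$ may be arbitrary. A latent distribution $p_Z$ and a ridge $\lambda>0$ define the positive definite matrix

$$G:=\mathbb E_{z\sim p_Z}[\mu_z\mu_z^\top]+\lambda I,$$

denoted $G_{p_Z}$ in Anonymous (2027).

**Definition 1** (Coverage approximation gap). $\epsilon_{z(w)}:=\big(\sqrt{w^\top Gw}-w^\top\mu_{z(w)}\big)_+$.

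### 2.3 TASK DISTRIBUTIONS

We use the usual definition of the uniform measure by cones. For a Borel set $U\subseteq\mathbb S^{d-1}$,

$$\sigma(U):=\frac{\operatorname{vol}(\operatorname{cone}U)}{\operatorname{vol}(\mathbb B)},\qquad \operatorname{cone}U:=\{ru: u\in U,\ 0\le r\le1\}.$$

This is the rotation-invariant probability measure on the sphere. For $\kappa\ge1$, let $\mathcal Q_\kappa(\sigma)$ be the set of probability measures $q\ll\sigma$ with $dq/d\sigma\le\kappa$ almost everywhere.

## 3 FROM ELLIPSOID VOLUME TO ZERO-SHOT GENERALIZATION

A task $w$ is poorly covered when $w^\top Gw$ is small. The sublevel sets of this quadratic form are ellipsoids, and their volumes bring the determinant into the bound.

**Theorem 1** (Zero-shot bound from D-optimal coverage; Anonymous, 2027). *Suppose Assumption 1 holds, and let $\pi_w^*$ be an optimal policy for task $w$. Let $q\in\mathcal Q_\kappa(\sigma)$ be supported on a task set $\mathcal W\subseteq\mathbb S^{d-1}$, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $w\sim q$,*

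$$J(\pi_w^*;w)-J(\pi_{z(w)};w)\le(L-\tau)_++\epsilon_{z(w)},\qquad\text{where }\ \tau:=\left(\frac{\delta\sqrt{\det G}}{\kappa}\right)^{1/d}. \tag{2}$$

See Appendix A.1 for the proof. It also explains the threshold: $\tau$ is the value for which the ellipsoid $\{x:x^\top Gx\le\tau^2\}$ has $\delta/\kappa$ times the volume of the unit ball.

**Comparison with the moment argument.** Once the usual derivation of (1) is included, the earlier tail bound takes three steps:

1. Compute the volume of an ellipsoid by a linear change of variables.
2. Compute that volume again by integration in polar coordinates, obtaining (1).
3. Apply Markov's inequality to $(w^\top Gw)^{-d/2}$.

Our proof keeps the first step. It replaces the other two by the observation that a centered ellipsoid contains the segment from the origin to each of its points. The remaining passage from coverage to returns is the same elementary one as in Anonymous (2027), and we write it out in full.

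**The geometric estimate cannot be bypassed.** One might hope that the slack in $L$ and $\epsilon_{z(w)}$ allows a proof with no estimate on the sphere at all. The next statement, which is not used to prove Theorem 1, rules this out.

**Proposition 1** (Every quadratic form occurs). *For each $A\succ0$ there is an instance of Section 2 with $G=A$ in which, for all $\kappa\ge1$ and $\delta\in(0,1)$, inequality (2) fails exactly when $w^\top Aw<\tau^2$.*

The construction is in Appendix A.2. Taking $q=\sigma$ and $\kappa=1$, Theorem 1 therefore implies $\sigma\{w:w^\top Aw<\tau^2\}\le\tau^d/\sqrt{\det A}$ whenever the right side is below one. Up to a limit in $\tau$, this is the estimate that the cone comparison supplies.

## 4 CONCLUDING REMARKS

The D-optimal generalization bound is a comparison of two volumes. Its geometric content is that a linear map scales volume by its determinant and that a subset has no more volume than the set containing it. The MDP enters only through the linearity and boundedness of returns.

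## REFERENCES

Anonymous. Covering behaviors, not latents: D-optimal curricula for zero-shot reinforcement learning. Submitted to the *International Conference on Learning Representations*, 2027.

Keith Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, pp. 1–58. Cambridge University Press, 1997.

André Barreto, Will Dabney, Rémi Munos, Jonathan J. Hunt, Tom Schaul, Hado van Hasselt, and David Silver. Successor features for transfer in reinforcement learning. In *Advances in Neural Information Processing Systems 30*, 2017.

Nazim Bendib, Nicolas Perrin-Gilbert, and Olivier Sigaud. Improving zero-shot offline RL via behavioral task sampling. *arXiv preprint arXiv:2604.25496*, 2026.

Peter Dayan. Improving generalization for temporal difference learning: The successor representation. *Neural Computation*, 5(4):613–624, 1993.

Bo'az Klartag and Roman Vershynin. Small ball probability and Dvoretzky's theorem. *Israel Journal of Mathematics*, 157:193–207, 2007. arXiv:math/0410001.

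## A TECHNICAL DETAILS

### A.1 PROOF OF THEOREM 1

Let $E:=\{x\in\mathbb R^d:x^\top Gx\le\tau^2\}=\tau G^{-1/2}\mathbb B$ and $U:=E\cap\mathbb S^{d-1}$. Multiplying a point of $E$ by $r\in[0,1]$ keeps it in $E$, so $\operatorname{cone}U\subseteq E$. Hence

$$q(U)\le\kappa\,\sigma(U)\le\kappa\,\frac{\operatorname{vol}(E)}{\operatorname{vol}(\mathbb B)}=\frac{\kappa\,\tau^d}{\sqrt{\det G}}=\delta .$$

Now take a unit vector $w\notin U$. Each reward is at most $\Phi_{\max}$, so $J(\pi_w^*;w)\le L$. By Definition 1,

$$J(\pi_{z(w)};w)=w^\top\mu_{z(w)}\ge\sqrt{w^\top Gw}-\epsilon_{z(w)}>\tau-\epsilon_{z(w)}.$$

Subtracting and using $L-\tau\le(L-\tau)_+$ gives (2). □

### A.2 PROOF OF PROPOSITION 1

Choose $L:=\sqrt{d\,\lambda_{\max}(A)}$ and $0<\lambda<\lambda_{\min}(A)$. Take an MDP with one state, action set $\mathbb B$, and features $\phi(a):=(1-\gamma)La$, so that $\Phi_{\max}=(1-\gamma)L$. The policy that always plays $a$ has embedding $La$. Thus $J(\pi_w^*;w)=L$ for every unit vector $w$.

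Let $p_Z:=\sigma$, $z(w):=w$, and $M:=\sqrt d\,(A-\lambda I)^{1/2}$. Let $\pi_z$ always play $-Mz/L$, which lies in $\mathbb B$ because $M$ has operator norm at most $L$. Then $\mu_z=-Mz$. Since $\mathbb E_\sigma[zz^\top]=I/d$, we get $G=M^2/d+\lambda I=A$.

Because $w^\top\mu_{z(w)}=-w^\top Mw\le0$, Definition 1 gives $\epsilon_{z(w)}=\sqrt{w^\top Aw}-J(\pi_{z(w)};w)$. Therefore

$$J(\pi_w^*;w)-J(\pi_{z(w)};w)=L-\sqrt{w^\top Aw}+\epsilon_{z(w)}.$$

Finally, $\tau\le(\det A)^{1/(2d)}\le L$, so the right side of (2) equals $L-\tau+\epsilon_{z(w)}$. Hence (2) fails exactly when $\sqrt{w^\top Aw}<\tau$. □
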